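# On the Cost Complexity of Adaptive Crowdsourcing with Bounded Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester can test workers, dismiss them, recall them, and choose each question in the light of all earlier answers. We study the least cost of such workflows when a worker answers at most $r$ questions. We assume many tasks with independent uniform labels in $K$ classes, and a known distribution of confusion matrices whose entries are at least $\rho$ and whose mean has distinct rows. For homogeneous Dawid–Skene workers and every target error $\eta\le 1/4$, we give a formula, involving a single worker, that bounds the cost per task of every workflow from below. A qualification test followed by one non-adaptive assignment attains it within a factor $42(4+\ln(1/\rho))$ at the same workload. The formula is asymptotically exact as $\eta\to0$. For arbitrary confusion matrices, we determine the exact leading constant of the cost as $\eta\to0$.

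## 1 Introduction

Crowdsourcing buys accuracy with redundant answers, so its basic theoretical question is how many answers a given accuracy requires. [Fang *et al.*, 2018] proposes *cost complexity* as the counterpart of sample complexity for this question. That work describes a workflow in three stages: a worker pool is built, for example by qualification tests, then tasks are assigned, and then answers are aggregated. It gives a sufficient budget for a given aggregation function. It also points to the number of tasks per worker as the reason why majority voting (MV) sometimes beats the homogeneous Dawid–Skene model (HDS) and sometimes loses. Two questions remain. What is the least cost over *all* algorithms, for a given crowd and workload? And how much is lost by keeping to the three stages?

Existing theory answers parts of the first question. For binary tasks and sufficiently large workloads, [Karger *et al.*, 2014] finds the order of the cost for the worst crowd of a given quality, and shows that adaptivity does not improve it. There a batch is fixed before the worker answers, although qualifying exams and answer-dependent follow-up questions are named as variations to be understood. [Gao *et al.*, 2016] obtains the exact error exponent of the complete assignment when the confusion matrices are known or accurately estimated. [Ok *et al.*, 2016] proves that belief propagation is optimal on random regular assignments whose redundancy is large enough for the crowd and workload. [Khetan and Oh, 2016] shows that adaptivity helps when tasks differ in difficulty, and [Li *et al.*, 2017] studies stopping and worker selection within a fixed pool. None of these determines the least cost for a given crowd when workers can be dismissed and their workloads are bounded.

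The difficulty is that the same answers grade the worker and label the tasks. A late answer can change the value of an early one, and a worker may leave before her ability is known. We handle this by showing that every workflow induces a stopping rule for a single worker, and that every such rule can be replaced by a qualification test.

Under the assumptions of Section 2 (many tasks, uniform labels, a known and informative crowd, entries at least $\rho$), our contributions are as follows:

- For HDS workers, we determine the cost complexity for every crowd, every workload and every $\eta\le1/4$, within a factor depending only on $\rho$. The three-stage framework attains this bound at the same workload (Theorem 1).
- For arbitrary confusion matrices, we find the exact leading constant as $\eta\to0$. For $\eta\le K^{-3}$, three stages with workload $2Kr$ come within a factor $O(K\ln(1/\rho))$ of every workflow with workload $r$ (Theorem 2).
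- For two families of binary crowds, we evaluate the cost in closed form. This locates the workload at which MV stops being optimal up to a constant, and shows that dismissal can save an unbounded factor.

## 2 Overview of Crowdsourcing Workflows

### 2.1 Task Allocation

There are $n$ tasks whose truths $Y_1,\dots,Y_n$ are independent and uniform on $\mathbb Z_K$, with $K\ge2$. The supply of workers is unlimited. Each has a hidden confusion matrix $\pi$, drawn independently from a known distribution $\mathcal W$. Given $\pi$, she answers a task of class $k$ with $a$ with probability $\pi_{ka}$, independently of everything else [Dawid and Skene, 1979]. She answers at most $r$ questions, and never the same task twice. We assume throughout:

- **(A1)** Every entry of $\pi$ is at least $\rho>0$.
- **(A2)** The rows of $\mathbb E\pi$ are distinct.

The crowd is *HDS* if every $\pi$ has a constant diagonal $w$ and off-diagonal entries $(1-w)/(K-1)$, where $w$ varies among workers.

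A *workflow* is a randomized procedure that repeatedly picks a worker and a question, using all earlier answers, and pays one unit per answer. It may leave a worker and return to her later. It may also ask *gold questions*, whose truths are known, at the same price.

A workflow is *three-stage* if it has the following form.

1. Each candidate takes a sequential test on gold questions. She is admitted or dismissed on the basis of her own answers and independent coins.
2. All real tasks are assigned before any real answer is seen.
3. The results are inferred.

### 2.2 Result Inference

A workflow ends with estimates $\hat Y_j$. Its *error* is $\frac1n\sum_j\mathbb P\{\hat Y_j\ne Y_j\}$, and its *cost* is the expected number of answers divided by $n$.

We use the standard Bhattacharyya bound. Suppose an observation has law $Q_k$ under class $k$, and $\sum_x\sqrt{Q_k(x)Q_l(x)}\le z$ for all $k\ne l$. Then

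$$\mathbb P\{\text{the most likely class is wrong}\}\le\frac1K\sum_{k<l}\sum_x\min\{Q_k(x),Q_l(x)\}\le\frac{K-1}{2}\,z. \tag{1}$$

By (A2), $O(\ln(1/\epsilon))$ single answers from fresh workers therefore label a task with error at most $\epsilon$ in every class. We call this *plain repetition*.

Put $\Lambda=4+\ln(1/\rho)$. For $a,b\in[\rho,1]$,

$$(a-b)\ln(a/b)\le\Lambda(\sqrt a-\sqrt b)^2. \tag{2}$$

Indeed, with $x=|\ln(a/b)|$, the left side is $x\coth(x/4)$ times $(\sqrt a-\sqrt b)^2$, and $x\coth(x/4)\le4+x$.

## 3 The Cost Complexity of Adaptive Crowdsourcing

**Definition 1.** *The cost complexity $\mathcal O(r,\eta)$ is the infimum of the cost over all $n$ and all workflows with workload $r$ and error less than $\eta$. The same infimum over three-stage workflows is $\mathcal O_3(r,\eta)$.*

Lower bounds on $\mathcal O$ thus hold for every $n$, while upper bounds concern large $n$.

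Two restrictions leave $\mathcal O$ unchanged, and we impose both when proving lower bounds. First, the number of steps may be taken bounded, since a distant cutoff changes the error arbitrarily little. Second, gold questions can be manufactured. Run many copies of a workflow, with $n$ tasks in total, and label $n^{1/4}$ extra tasks by $n^{1/4}$ plain repetitions each. With probability tending to one, all these labels are right and every class occurs $r$ times. This is all the gold that any worker can be asked. In particular, none of our upper bounds needs an outside source of truth.

We now define the formula for HDS crowds. A *noise of level $p$* is a $\mathbb Z_K$-valued variable that equals $0$ with probability $1-p$ and is otherwise uniform on the nonzero values. Its entropy is

$$h(p)=-p\ln\frac p{K-1}-(1-p)\ln(1-p).$$

Put $\bar\delta=1-1/K$. Independent noises $E$ and $N$ of levels $p$ and $\delta$ add to a noise of level $p*\delta=p+\delta-p\delta/\bar\delta$. Define

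$$\psi_\delta(p)=h(p*\delta)-h(p)=I(N;N+E).$$

Mutual information is convex in the channel, so $\psi_\delta(p)$ is convex in $p$. It is nonnegative and vanishes at $p=\bar\delta$, so it decreases on $[0,\bar\delta]$. It is also concave in $\delta$.

An HDS worker's $t$-th answer is the truth plus $Z_t$. Given $w$, the variables $Z_1,\dots,Z_r$ are independent noises of level $1-w$. Let $\tilde Z_t=Z_t+N_t$, where the $N_t$ are independent noises of level $\delta$. Thus $\tilde Z$ is her record as graded with an answer key that has error rate $\delta$. Write $Z^t=(Z_1,\dots,Z_t)$, and let $P_\delta(z)$ be the probability that $\tilde Z$ begins with the string $z$.

A *rule* is a randomized stopping time $\tau\in\{0,\dots,r\}$ for $Z$, with $\mathbb E\tau>0$.

**Definition 2.** *For an HDS crowd, let*

$$I_\delta(\tau)=\mathbb E\ln\frac{P_0(Z^\tau)}{P_\delta(\tilde Z^\tau)},\qquad \Gamma(r,\eta)=\inf_\tau\ \sup_{0<\delta\le\bar\delta}\ \frac{\psi_\delta(\eta)\,\mathbb E\tau}{I_\delta(\tau)}. \tag{3}$$

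Conditioning on $N$ shows that $I_\delta(\tau)$ is an average of Kullback–Leibler divergences, so it is nonnegative.

For general confusion matrices, the classes shown to a worker also matter. A *policy* $\phi$ questions one worker. Using her earlier answers and independent randomness, it picks the class $y_t$ of the next question or stops. It asks $\tau\le r$ questions, with $\mathbb E\tau>0$. Let $P(a\mid y)=\mathbb E\prod_t\pi_{y_ta_t}$, and let $y^{t\to l}$ be $y$ with its $t$-th entry replaced by $l$.

**Definition 3.** *For any crowd, let*

$$D_{kl}(\phi)=\mathbb E\sum_{t\le\tau:\,y_t=k}\ln\frac{P(a\mid y)}{P(a\mid y^{t\to l})},\qquad \kappa(r)=\sup_\phi\ \min_{k\ne l}\frac{K\,D_{kl}(\phi)}{\mathbb E\tau}.$$

A single question of random class shows that $\kappa>0$, by (A2). Each logarithm is at most $\ln(1/\rho)$, so $\sum_kD_{k,k+1}\le\Lambda\,\mathbb E\tau$ and $\kappa\le\Lambda$.

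## 4 Main Results

**Theorem 1.** *For every HDS crowd satisfying (A1) and (A2), every $r\ge1$ and every $\eta\in(0,1/4]$,*

$$\Gamma(r,\eta)\le\mathcal O(r,\eta)\le\mathcal O_3(r,\eta)\le42\Lambda\,\Gamma(r,\eta).$$

*For a fixed crowd and workload, $\mathcal O(r,\eta)/\Gamma(r,\eta)\to1$ as $\eta\to0$.*

**Remarks.** Both $I_\delta(\tau)$ and $\mathbb E\tau$ are linear in the joint law of the number of questions asked and the number answered correctly. So $\Gamma$ is the value of a linear program with $O(r^2)$ variables and a constraint for each $\delta$. That constraint says that the workers must supply enough information to improve labels of error $\delta$ into labels of error $\eta$. Apart from the factor $\Lambda$, the comparison is uniform in $\mathcal W$, $r$, $\eta$ and $K$.

The last assertion of Theorem 1 relies on the following result, which we prove first.

**Theorem 2.** *Consider any crowd satisfying (A1) and (A2), any $r\ge1$ and any $\eta\in(0,1/(2K)]$. Write $\kappa=\kappa(r)$. Then:*

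1. $\displaystyle\mathcal O(r,\eta)\ge\frac{1-2K\eta}{\kappa}\ln\frac{1-K\eta}{K\eta}$.
2. *For a fixed crowd and workload,* $\displaystyle\mathcal O(r,\eta)=(1+o(1))\frac{\ln(1/\eta)}{\kappa}$ *as $\eta\to0$.*
3. $\displaystyle\mathcal O_3(2Kr,\eta)\le\frac{6K\Lambda\ln(K/\eta)}{\kappa}$.

*Consequently $\mathcal O_3(2Kr,\eta)=O(K\Lambda)\,\mathcal O(r,\eta)$ for $\eta\le K^{-3}$.*

Parts 1 and 2 adapt the change of measure of [Chernoff, 1959] and the guess-and-confirm scheme of [Yamamoto and Itoh, 1979].

*Proof.* **Part 1.** Take a workflow with error less than $\eta$ that uses at most $m$ workers. Its treatment of worker $i$ is a policy, possibly an empty one, whose independent randomness consists of the truths, the workflow's coins and the other workers. Let $\phi$ be the uniform mixture of these $m$ policies. The cost is $m\,\mathbb E\tau/n$.

Let $\mathbb P_{j,k}$ be the law of the transcript and the other truths given $Y_j=k$. Given the truths and the coins, the probability of a transcript is the product of $P(a\mid y)$ over the workers. Hence

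$$\sum_j\mathrm{KL}(\mathbb P_{j,k}\,\|\,\mathbb P_{j,l})=Km\,D_{kl}(\phi).$$

Averaged over $j$, the event $\{\hat Y_j=k\}$ has probability at least $1-K\eta$ under $\mathbb P_{j,k}$ and at most $K\eta$ under $\mathbb P_{j,l}$. By data processing and convexity, the left side is at least $n(1-2K\eta)\ln\frac{1-K\eta}{K\eta}$. For some pair $k\ne l$, the right side is at most $\kappa m\,\mathbb E\tau$. This proves Part 1.

For the other two parts, fix $0<\kappa'<\kappa$ and a policy $\phi$ with $KD_{kl}>\kappa'\,\mathbb E\tau$ for all $k\ne l$.

**Part 2.** Fix a small $\epsilon>0$. By plain repetition, give each task a provisional label with error at most $\epsilon$ in every class. Form $K$ groups of equal size $n_0\le n/K$, one for each provisional label. As $n\to\infty$, this leaves out at most a fraction $\epsilon+o(1)$ of the tasks.

Hire $m'=\lceil K\ln(1/\eta)/(\kappa'\,\mathbb E\tau)\rceil$ cohorts of $n_0$ workers. For every cohort, position $t\le r$ and class $c$, match the workers to group $c$ by an independent random bijection. Each worker then has a list of $Kr$ tasks. Skip workers whose list has a repetition. Run $\phi$ on each other worker, using entry $(t,c)$ of her list when $\phi$ requests class $c$ at position $t$.

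A task lies on $m'r$ lists. With probability tending to one as $n\to\infty$, these belong to distinct workers, have no repetitions and share no other task. Given the provisional labels, the truths are independent. So the transcripts of these workers are independent given the task's truth.

For such a task with provisional label $k$, compute from these transcripts the log-likelihood ratio of truth $k$ against each $l\ne k$. Accept $k$ if all the ratios are at least $\ln(1/\eta)$. By Markov's inequality, a wrong label is accepted with probability at most $\eta$.

If $k$ is right, each ratio is a sum of $m'$ i.i.d. terms, one per cohort. Their mean tends to $D_{kl}$ as $\epsilon\to0$. For small $\epsilon$, a right label is therefore accepted with probability tending to one as $\eta\to0$.

Label all remaining tasks by plain repetition with error $\eta/2$. The total error is at most $\epsilon\eta+\eta/2<\eta$. The remaining tasks form a fraction at most $2\epsilon+o(1)$, and the expected number of questions per worker tends to $\mathbb E\tau$ as $\epsilon\to0$. Letting $n\to\infty$, then $\eta\to0$, then $\epsilon\to0$ gives $\limsup\mathcal O/\ln(1/\eta)\le1/\kappa'$. With Part 1, this proves Part 2.

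**Part 3.** Use $Kr$ gold questions, one for each position $t$ and class $c$. Regard a worker's answers to them as a table drawn in advance, which $\phi$ reads. Let $\hat\pi$ be the posterior mean of $\pi$ given the whole table. Let $\hat\pi^{(t)}$ be the posterior mean given the table without position $t$.

The $t$-th term of $D_{kl}$ is the divergence between two laws of the transcript. In the second, a class-$k$ question at position $t$ is answered from row $l$. Given the policy's randomness and the table without position $t$, the transcript is a function of that one answer. Data processing, followed by Jensen's inequality, gives

$$D_{kl}\le\sum_t\mathbb E\big[\mathbf 1\{\tau\ge t\}\,\mathrm{KL}(\hat\pi^{(t)}_k\|\hat\pi^{(t)}_l)\big]\le\mathbb E\big[\tau\,\mathrm{KL}(\hat\pi_k\|\hat\pi_l)\big].$$

Test a candidate by running $\phi$ on the gold questions, and admit her with probability $\tau/r$. If she is admitted, complete her table. Among admitted workers, the mean of $\mathrm{KL}(\hat\pi_k\|\hat\pi_l)$ is then at least $\kappa'/K$. Bounding this divergence by its symmetrization and using (2), the mean of $1-\sum_a\sqrt{\hat\pi_{ka}\hat\pi_{la}}$ is at least $\kappa'/(2K\Lambda)$.

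Admit $m'=\lceil2K\Lambda\ln(K/\eta)/\kappa'\rceil$ workers and give them the same $Kr$ real tasks. For each task, choose the class $k$ that maximizes the sum of the scores $\ln\hat\pi_{ka}$ over its answers. By (1), the error is less than $\eta$.

Running $\phi$ costs $r$ answers per admitted worker in expectation. So the cost is at most $m'(r+2Kr)/(Kr)\le5m'/2$. Since $\kappa'\le\Lambda$, rounding increases $m'$ by a factor of at most $6/5$. Letting $\kappa'\to\kappa$ proves Part 3. The last assertion follows from Parts 1 and 3. □

Part 3 enlarges the workload, and Section 5 shows that the cost can depend exponentially on the workload. Theorem 1 allows no enlargement. Its proof needs three lemmas, all for HDS crowds.

The first lemma reduces a workflow to a rule. We compare the truth with a noisy copy that the workflow never sees, so the workflow cannot adapt to the noise. The function $\psi_\delta$ comes from source coding with side information [Wyner and Ziv, 1976]. Converses that range over the amount of side information are also used in group testing [Atia and Saligrama, 2012].

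**Lemma 1.** *If a workflow has cost $c$ and error less than $\eta\le1/4$, then some rule $\tau$ satisfies $c\,I_\delta(\tau)\ge\psi_\delta(\eta)\,\mathbb E\tau$ for all $\delta\in(0,\bar\delta]$.*

*Proof.* Let $X$ be the transcript, including the workflow's coins. Let $\tilde Y_j=Y_j-N_j$, where the $N_j$ are noises of level $\delta$, independent of each other and of $(X,Y)$. We bound $I(Y;X\mid\tilde Y)$ from both sides.

Put $E_j=\hat Y_j-Y_j$. Then $E_j+N_j=\hat Y_j-\tilde Y_j$ is a function of $(X,\tilde Y)$, and $\tilde Y$ is independent of $N$. So

$$I(Y;X\mid\tilde Y)=H(N)-H(N\mid X,\tilde Y)\ge\sum_jI(N_j;N_j+E_j).$$

Each term is convex in the law of $E_j$, and is unchanged when the nonzero values of $E_j$ are permuted. It is therefore at least $\psi_\delta(\mathbb P\{E_j\ne0\})$. By convexity and monotonicity of $\psi_\delta$,

$$I(Y;X\mid\tilde Y)\ge n\,\psi_\delta(\eta). \tag{4}$$

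Let the workflow use at most $m$ workers, and let worker $i$ answer $\tau_i$ questions. Fix the truths, the coins and the noises of the other workers. Whether worker $i$ is ever asked a $t$-th question then depends only on her first $t-1$ noises. So $\tau_i$ is a randomized stopping time for her sequence $Z_i$. Choosing $i$ uniformly gives a rule $\tau$ with $m\,\mathbb E\tau=nc$. This rule does not depend on $\delta$.

Given $Y$ and the coins, the transcript has probability $\prod_iP_0(Z_i^{\tau_i})$. Grade the same answers against $\tilde Y$ to obtain strings $\tilde Z_i^{\tau_i}$. The product $\prod_iP_\delta(\tilde Z_i^{\tau_i})$ is also a probability distribution on transcripts. It is the law of the same workflow when the truth is $\tilde Y$ and the workers' noise strings have law $P_\delta$.

This second law depends on $(Y,\tilde Y)$ only through $\tilde Y$. Hence

$$I(Y;X\mid\tilde Y)\le\sum_i\mathbb E\ln\frac{P_0(Z_i^{\tau_i})}{P_\delta(\tilde Z_i^{\tau_i})}=m\,I_\delta(\tau).$$

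The equality holds because $N$ is independent of $(X,Y)$ and each worker sees distinct tasks. Combining this with (4) proves the lemma. □

The rule in Lemma 1 reacts to the correctness of answers on real tasks, which a three-stage workflow cannot do. We replace it by the following test.

**The test derived from $\tau$.** Put $s=\lceil r/2\rceil$ and draw $T$ uniformly from $\{0,\dots,s-1\}$. Ask gold questions until $\tau$ stops or $T$ questions have been answered. Admit the candidate if $\tau>T$. An admitted worker later receives a batch of $r-T$ questions.

Call $\xi=(T,Z^T)$ her *record*. Let $\nu(\xi)$ be the probability that a candidate is admitted with record $\xi$. The information in the batch, per candidate, is

$$F(\delta)=\sum_\xi\nu(\xi)\big[H(\tilde Z_{T+1},\dots,\tilde Z_r\mid\xi)-H(Z_{T+1},\dots,Z_r\mid\xi)\big].$$

**Lemma 2.** *The test and the batch together use at most $3\,\mathbb E\tau$ answers per candidate in expectation. Moreover, $F(\delta)\ge I_\delta(\tau)/2$ for all $\delta$.*

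*Proof.* The test uses at most $\mathbb E\tau$ answers. The batch uses at most $\frac rs\sum_{j<s}\mathbb P\{\tau>j\}\le2\,\mathbb E\tau$.

Consider the hybrid strings $V_t=(Z_1,\dots,Z_t,\tilde Z_{t+1},\dots,\tilde Z_r)$, and let $R_t$ be the law of $V_t$. The strings $V_{t-1}$ and $V_t$ differ only at position $t$. Call their common part $U_t$, and let $p_t=\mathbb P\{Z_t\ne0\mid U_t\}$. Given $U_t$, the variable $Z_t$ is a noise of level $p_t$. Therefore

$$\mathbb E\big[\ln R_t(V_t)-\ln R_{t-1}(V_{t-1})\,\big|\,U_t\big]=\psi_\delta(p_t). \tag{5}$$

The event $\{\tau\ge t\}$ is determined by $U_t$ and independent randomness. Summing (5) over $t\le\tau$ gives

$$\mathbb E\ln\frac{R_\tau(V_\tau)}{R_0(V_0)}=\sum_{t=1}^r\mathbb E\big[\mathbf 1\{\tau\ge t\}\,\psi_\delta(p_t)\big].$$

Factor both probabilities on the left at position $\tau$. The first $\tau$ positions contribute $I_\delta(\tau)$. The rest contribute an expected divergence between the true conditional law of $(\tilde Z_{\tau+1},\dots,\tilde Z_r)$ and another law, which is nonnegative. Thus

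$$I_\delta(\tau)\le\sum_{t=1}^r\mathbb E\big[\mathbf 1\{\tau\ge t\}\,\psi_\delta(p_t)\big], \tag{6}$$

with equality if $\tau\equiv r$.

For $j<t$, put $A_{j,t}=\mathbb E[\mathbf 1\{\tau>j\}\psi_\delta(p_t)]$, and let $\Phi_j=\sum_{t>j}A_{j,t}$. Summing (5) over $t>j$, conditionally on $Z^j$, shows that $F(\delta)=\frac1s\sum_{j<s}\Phi_j$.

We claim that $A_{j,t}\le A_{j,t+1}$. Exchanging positions $t$ and $t+1$ preserves the joint law and fixes $Z^j$. It turns $p_t$ into

$$\mathbb P\{Z_{t+1}\ne0\mid Z^{t-1},\tilde Z_t,\tilde Z_{t+2},\dots,\tilde Z_r\}.$$

This is a conditional expectation of $p_{t+1}$, so the claim follows from Jensen's inequality.

The right side of (6) is $\sum_tA_{t-1,t}$. For $t\le s$, the claim gives

$$A_{t-1,t}\le\frac{\Phi_{t-1}}{r-t+1}\le\frac{\Phi_{t-1}}s,$$

so these terms sum to at most $F(\delta)$. For $t>s$ and any $j<s$, we have $A_{t-1,t}\le A_{j,t}$. So the other terms sum to at most $\min_{j<s}\Phi_j\le F(\delta)$. □

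It remains to turn $F$ into labels with a single assignment. We use spatial coupling [Kudekar *et al.*, 2011]. The recursion below is of the scalar type studied in [Yedla *et al.*, 2014], and we include the short area argument that we need. Put

$$\beta(x)=\int_0^x\ln\frac{K-1}{2u}\,du=x\ln\frac{e(K-1)}{2x}.$$

**Lemma 3.** *Suppose that $\lambda F(x)>\Lambda\beta(x)$ for all $x\in[\eta,\bar\delta]$. Then $\mathcal O_3(r,\eta)\le3\lambda\,\mathbb E\tau$.*

*Proof.* **Step 1: one worker.** Suppose that all but one question in an admitted worker's batch are graded with a key of error $u$. Given her record and these grades, let $a$ be the probability that the remaining answer is right, and put $b=(1-a)/(K-1)$. Define

$$g(u)=\sum_\xi\nu(\xi)(r-T)\,\mathbb E\big[(\sqrt a-\sqrt b)^2\,\big|\,\xi\big].$$

The function $g$ is continuous. It is nonincreasing on $[0,\bar\delta]$, because a noisier key can be simulated from a cleaner one and $(\sqrt a-\sqrt b)^2$ is convex in $a$.

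Differentiate $F$ with respect to the noise level of one position at a time. Each position contributes the mean of

$$\frac{\partial}{\partial u}h\big((1-a)*u\big)=(a-b)\ln(\tilde a/\tilde b),$$

where $a$ is held fixed and $\tilde a,\tilde b$ are the values of $a,b$ after adding noise of level $u$. The ratio $\tilde a/\tilde b$ lies between $1$ and $a/b$. By (2), $F'\le\Lambda g$. Since $F(0)=0$, the hypothesis and compactness give an $\epsilon>0$ with

$$\lambda\int_0^xg(u)\,du\ge\beta(x)+\epsilon\qquad\text{for all }x\in[\eta,\bar\delta]. \tag{7}$$

**Step 2: a recursion.** Fix an integer $v>\lambda g(0)/\epsilon$. Keep $x_j=0$ for $j\le0$. Starting from $x_j=\bar\delta$ for $j\ge1$, iterate

$$u_i=\frac1v\sum_{j=i-v+1}^ix_j,\qquad x_j\leftarrow\min\Big\{\bar\delta,\ \frac{K-1}2\exp\Big(-\frac\lambda v\sum_{i=j}^{j+v-1}g(u_i)\Big)\Big\}\quad(j\ge1). \tag{8}$$

The map is monotone. By induction, its iterates $x_j^{(d)}$ are nonincreasing in $d$ and nondecreasing in $j$. They converge to a fixed point $(x_j)$. Let $x_\infty=\lim_jx_j$.

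At the fixed point, $\frac\lambda v\sum_{i=j}^{j+v-1}g(u_i)\le\ln\frac{K-1}{2x_j}$ for $j\ge1$. Multiply by $x_j-x_{j-1}\ge0$ and sum over $j$:

$$\lambda\sum_{i\ge1}g(u_i)(u_i-u_{i-1})\le\sum_{j\ge1}(x_j-x_{j-1})\ln\frac{K-1}{2x_j}\le\beta(x_\infty).$$

The $u_i$ rise from $0$ to $x_\infty$ in steps of at most $1/v$, and $g$ is nonincreasing. So the left side is at least $\lambda\int_0^{x_\infty}g-\lambda g(0)/v$. By (7) and the choice of $v$, we conclude that $x_\infty<\eta$.

**Step 3: the assignment.** Split the tasks into groups $1,\dots,J$ of size $n_0$. Groups with any other index consist of gold questions. For each $i=1,\dots,J+v-1$, test $\lceil\lambda n_0\rceil$ candidates. Fill each batch position of an admitted worker independently: choose a uniform group among $i-v+1,\dots,i$, and then a uniform task in it. If that group is gold, or the task repeats, use a gold question she has not seen.

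By Lemma 2, the cost is at most $3\lambda\,\mathbb E\tau\,(J+v-1)/J+o(1)$ as $n_0\to\infty$. Fix $d$ such that $x_j^{(d)}<\eta$ for all $j\le J$.

As $n_0\to\infty$, the part of the assignment within $d$ workers of a given task converges in total variation to a random tree. This is the usual local limit of a sparse random graph: binomial degrees become Poisson, and a bounded exploration meets a vertex twice with probability $O(1/n_0)$.

In this tree, a task of group $j$ has an independent Poisson number of workers for each record $\xi$ and each index $i\in\{j,\dots,j+v-1\}$. Its mean is $\lambda\nu(\xi)(r-T)/v$. The other positions of these workers carry independent subtrees of the same kind, or gold questions.

**Step 4: inference.** Estimate each task by its most likely class given this neighborhood, breaking ties uniformly. On a tree, $d$ rounds of belief propagation compute this estimate. We show by induction on $d$ that its error in group $j$ is at most $x_j^{(d)}$. The case $d=0$ is a random guess.

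By symmetry among the classes, the error of the depth-$d$ estimate is a noise independent of the truth. For a question in group $j$, add further noise to make its level exactly $x_j^{(d)}$, and do the same for gold questions. Then forget which group each position used. A worker of index $i$ now has her other positions graded by independent keys of error $u_i^{(d)}$.

Given her record and these grades, her answer at the root has Bhattacharyya coefficient

$$2\sqrt{ab}+(K-2)b=1-(\sqrt a-\sqrt b)^2$$

between any two classes. Averaging the product over the Poisson family of workers gives the coefficient $\exp\big(-\frac\lambda v\sum_ig(u_i^{(d)})\big)$. By (1) and (8), some estimator using depth $d+1$ has error at most $x_j^{(d+1)}$. The most likely class does at least as well, which completes the induction.

The error is therefore less than $\eta$ for large $n_0$. Letting $J\to\infty$ gives the stated cost. □

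*Proof of Theorem 1.* Lemma 1 gives $\Gamma\le\mathcal O$, and $\mathcal O\le\mathcal O_3$ holds by definition. For the last inequality, we first check that

$$\beta(\delta)<7\psi_\delta(\eta)\qquad\text{for }\eta\le\delta\le\bar\delta. \tag{9}$$

Suppose $\delta\le1/4$, and put $A=\ln\frac{5(K-1)}{12\delta}>0.51$. Since $\delta*\delta\ge3\delta/2$,

$$\psi_\delta(\eta)\ge\psi_\delta(\delta)\ge h(3\delta/2)-h(\delta)\ge\frac\delta2h'(3\delta/2)\ge\frac{\delta A}2.$$

On the other hand, $\beta(\delta)=\delta\big(A+\ln(6e/5)\big)<3.5\,\delta A$.

Suppose $\delta>1/4$. Then $\beta(\delta)\le\delta\ln(2e(K-1))$, while concavity in $\delta$ gives

$$\psi_\delta(\eta)\ge\psi_\delta(1/4)\ge\frac{\delta}{\bar\delta}\big(\ln K-h(1/4)\big).$$

For $K=2$, these bounds give $\beta(\delta)<1.70\,\delta$ and $7\psi_\delta(\eta)>1.83\,\delta$. For $K\ge3$, it suffices that $7\ln K-2.75\ln(K-1)>5.63$. This holds at $K=3$, and its left side increases with $K$. So (9) is proved.

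Now take $\gamma>\Gamma$ and a rule with $\gamma I_\delta(\tau)\ge\psi_\delta(\eta)\,\mathbb E\tau$ for all $\delta$. Put $\lambda=14\Lambda\gamma/\mathbb E\tau$. By Lemma 2 and (9),

$$\lambda F(\delta)\ge7\Lambda\psi_\delta(\eta)>\Lambda\beta(\delta)\qquad\text{on }[\eta,\bar\delta].$$

Lemma 3 gives $\mathcal O_3\le42\Lambda\gamma$. Let $\gamma$ decrease to $\Gamma$.

For the limit $\eta\to0$, differentiate $I_\delta(\tau)$ at $\delta=0$. With $e_t$ the $t$-th unit vector, the derivative is

$$\frac1{K-1}\,\mathbb E\sum_{t\le\tau}\sum_{c\ne0}\ln\frac{P_0(Z^\tau)}{P_0(Z^\tau+ce_t)}\;-\;\mathbb E\,\partial_\delta\ln P_\delta(Z^\tau)\Big|_{\delta=0}.$$

The second term vanishes, because the stopped strings have total probability one under every $P_\delta$.

Consider the policy that relabels the classes uniformly at random, asks questions of class $0$, and stops by $\tau$. All its $D_{kl}$ are equal, and the first term is $KD_{kl}\le\kappa\,\mathbb E\tau$. Letting $\delta\to0$ in (3) therefore gives

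$$\Gamma(r,\eta)\ge\frac{1-\eta/\bar\delta}{\kappa}\ln\frac{(K-1)(1-\eta)}\eta=(1+o(1))\frac{\ln(1/\eta)}\kappa.$$

Together with $\Gamma\le\mathcal O$ and Part 2 of Theorem 2, this shows that $\mathcal O/\Gamma\to1$. □

## 5 Case Studies

In this section the crowd is HDS, $K=2$, $w\in[1/4,3/4]$ and $\eta\le1/4$. We write $\asymp$ for equality up to constant factors. Theorem 1 then gives $\mathcal O\asymp\Gamma$ with absolute constants.

Put $\theta=2w-1$ and $M_t=\mathbb E[\theta\mid Z^t]$. For $|x|\le1/2$, the power series of $h$ and concavity in $\delta$ give

$$\delta x^2\le\psi_\delta\Big(\frac{1-x}2\Big)\le3\delta x^2,\qquad\sup_\delta\frac{\psi_\delta(\eta)}\delta=(1-2\eta)\ln\frac{1-\eta}\eta\asymp\ln\frac1\eta.$$

In (6), replacing the noisy grades by exact ones can only increase each term, and discarding them can only decrease it. By exchangeability and Jensen's inequality,

$$I_\delta(\tau)\le3\delta\,\mathbb E[\tau M_{r-1}^2]\le3\delta\,\mathbb E[\tau\theta^2],\qquad I_\delta(r)\ge\delta\sum_{t<r}\mathbb EM_t^2, \tag{10}$$

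where $I_\delta(r)$ refers to the rule $\tau\equiv r$.

### 5.1 Majority Voting and Its Competitors

**Corollary 1.** *Let $\theta$ have mean $\mu>0$ and variance $\sigma^2$, with $|\theta-\mu|\le B\sigma$. Then, with constants depending only on $B$,*

$$\mathcal O(r,\eta)\asymp\frac{\ln(1/\eta)}{\mu^2+\min\{\sigma^2,(r-1)\sigma^4\}}.$$

*Proof.* The best linear estimator of $\theta$ gives $\mathbb EM_t^2\ge\mu^2+t\sigma^4/(1+t\sigma^2)$. The rule $\tau\equiv r$ and (10) then yield the upper bound.

For the lower bound, note that $|M_t-\mu|\le B\sigma$ and

$$|M_{t+1}-M_t|\le\frac{\mathrm{Var}(\theta\mid Z^t)}{1-|M_t|}\le2B^2\sigma^2.$$

On $\{\tau\ge t\}$, we have $M_{t-1}=M_{\tau\wedge(t-1)}$. Splitting the martingale at time $t-1$ gives

$$\mathbb E\big[\mathbf 1\{\tau\ge t\}(M_{r-1}-\mu)^2\big]\le4B^4\sigma^4\big(\mathbf 1\{t>1\}\,\mathbb E\tau+(r-1)\,\mathbb P\{\tau\ge t\}\big).$$

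Summing over $t$,

$$\mathbb E[\tau(M_{r-1}-\mu)^2]\le\min\{B^2\sigma^2,\ 8B^4(r-1)\sigma^4\}\,\mathbb E\tau.$$

Now apply (10) with $M_{r-1}^2\le2\mu^2+2(M_{r-1}-\mu)^2$. □

MV costs $\Theta(\ln(1/\eta)/\mu^2)$. For these crowds, it is within a constant of *every* workflow exactly when $\min\{\sigma^2,(r-1)\sigma^4\}=O(\mu^2)$. When $\sigma\gg\mu$, the change occurs at $r-1\asymp\mu^2/\sigma^4$. This gives a matching lower bound for the kind of workload threshold discussed in [Fang *et al.*, 2018].

### 5.2 Rare Experts

**Corollary 2.** *Let a worker be an expert ($w=3/4$) with probability $q$, and a spammer ($w=1/2$) otherwise. The following hold with absolute constants.*

1. *If $r\ge2+64\ln(1/q)$, then $\mathcal O(r,\eta)\asymp\big(1+\frac1{qr}\big)\ln\frac1\eta$. Every workflow that fixes each worker's number of questions before her first answer costs $\Omega\big(\frac1q\ln\frac1\eta\big)$.*
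2. *For every $r$ there is $q_0(r)>0$ such that, for $q\le q_0(r)$ and all $\eta\le1/4$,*

$$\mathcal O(r,\eta)\asymp\frac1{q^2}\Big(\frac45\Big)^r\Big(1+\frac{\ln(1/\eta)}r\Big).$$

*Proof.* **Part 1.** We have $\mathbb E[\tau\theta^2]\le\min\{1,qr\}\,\mathbb E\tau$. If the numbers of questions are fixed in advance, the rule in Lemma 1 is independent of the worker, and $\mathbb E[\tau\theta^2]\le q\,\mathbb E\tau$. Both lower bounds follow from (10).

For the upper bound, use a sequential test as in the search for a biased coin [Chandrasekaran and Karp, 2014]. Ask up to $\lfloor r/2\rfloor$ gold questions, and dismiss a candidate once her fraction of right answers falls below $5/8$. A spammer survives $t$ questions with probability at most $e^{-t/32}$, so she passes with probability at most $q$. An expert passes with probability bounded away from zero.

Each candidate thus costs $O(1+qr)$ and yields $\Theta(qr)$ real answers in expectation. Experts form a constant fraction of the pool, so MV over $O(\ln(1/\eta))$ admitted workers suffices.

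**Part 2.** We may assume $\tau\ge1$, since conditioning on this event does not change the ratio in (3). Let $S_t,\tilde S_t\in\{\pm1\}$ indicate whether $Z_t,\tilde Z_t$ equal zero, and put $\alpha=1-2\delta$. Define

$$L_t=\prod_{j\le t}(1+S_j/2),\qquad\tilde L_t=\prod_{j\le t}(1+\alpha\tilde S_j/2).$$

Both are martingales under the spammer's law, whose expectation we write $\mathbb E_0$. We have $P_0(Z^t)=2^{-t}(1+q(L_t-1))$, and likewise for $P_\delta$ and $\tilde L$. Expanding in $q$,

$$I_\delta(\tau)=\frac{q^2}2\,\mathbb E_0(L_\tau-\tilde L_\tau)^2+O_r(q^3\delta).$$

The remainder is uniform because there are finitely many deterministic rules, and for each of them $I_\delta$ is smooth in $(q,\delta)$ and vanishes at $\delta=0$. For every rule,

$$\mathbb E_0(L_\tau-\tilde L_\tau)^2\le\mathbb E_0(L_r-\tilde L_r)^2=(5/4)^r-(1+\alpha^2/4)^r\le(5/4)^r\min\{1,r\delta\}.$$

One rule attains this up to a constant. Stop at time $r$, or earlier if the fraction of right answers falls below $3/4$. Then $\mathbb E\tau=O(1)$ when $qr\le1$. Let $\mathcal E$ be the event that the fraction stays at least $3/4$ through time $r$.

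Tilt the spammer's law by $L_r^2(4/5)^r$. Under the tilted law, answers are right with probability $9/10$, so $\mathcal E$ has probability bounded away from zero. It suffices to show that on $\mathcal E$,

$$\mathbb E_N(1-\tilde L_r/L_r)^2=\Omega(\min\{1,r\delta\}).$$

If $\delta>1/4$, then $\mathbb E_N\tilde L_r/L_r\le(3/4)^{3r/4}2^{r/4}<0.96$, and Jensen's inequality applies.

If $\delta\le1/4$, flipping a right answer multiplies $\tilde L_r$ by at most $3/5$. Given the noise on the wrong answers, at most one value of the number of such flips puts $\tilde L_r/L_r$ in $[4/5,6/5]$. Each parity of that number has probability at least $(1-\alpha^{3r/4})/2=\Omega(\min\{1,r\delta\})$, which proves the bound.

It follows that $\Gamma\asymp q^{-2}(4/5)^r\sup_\delta\psi_\delta(\eta)/\min\{1,r\delta\}$. The supremum is of order $1+\ln(1/\eta)/r$. □

Part 1 shows that dismissal can save a factor of order $\min\{r,1/q\}$, so the test in Theorem 1 cannot be dropped. In Part 2, error $e^{-r}$ costs only a constant factor more than error $1/4$. The cost complexity is therefore not, uniformly in $\eta$, a product of $\ln(1/\eta)$ and a factor describing the crowd and workload. This is why (3) needs more than one noise level.

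## 6 Conclusion

Under (A1) and (A2), with a known crowd and many uniformly labeled tasks, a single-worker formula gives the cost complexity of adaptive HDS crowdsourcing for every workload and every $\eta\le1/4$, within a factor $42\Lambda$. A qualification test followed by one assignment attains that bound. For arbitrary confusion matrices, we obtained the exact leading constant as $\eta\to0$ and a three-stage guarantee with a larger workload.

We do not know whether the dependence on $\rho$ is necessary. A characterization for arbitrary confusion matrices that is uniform in $\eta$ and keeps the same workload also remains open, as does the number of tasks needed to approach these costs.
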